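# On the size of the SIMP exponent in heat conduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved that rounded SIMP solutions solve the underlying 0–1 problem once the exponent $p$ is large enough. We bound the necessary exponent from below for thermal compliance on a square, with bilinear elements, conductivities $1$ and $\kappa$, and no filter. For every source bounded between positive constants, if $\kappa$ is large and the mesh is fine, SIMP has no 0–1 solution unless $p$ is at least of order $\kappa^{1/3}$. For the uniformly heated square cooled along one side, with any fixed volume fraction and $\kappa\ge4000$, the least exponent in Martínez's theorem lies between $(\kappa-1)/144$ and $\lceil\kappa\rceil$ on all sufficiently fine meshes.

## 1 Introduction

A discretized Topology Optimization problem assigns one of two materials to each of $n$ elements, with a budget $V$ for the better one:

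$$\text{Minimize } f(x) \ \text{ s.t. } \sum_e x_e=V,\quad x\in\{0,1\}^n. \tag{1}$$

The SIMP method [2] solves instead

$$\text{Minimize } f(\varphi(x)) \ \text{ s.t. } \sum_e x_e=V,\quad x\in[0,1]^n, \tag{2}$$

where $\varphi$ acts on each component. The usual choice is $\varphi(t)=t^p$ with $p=3$. In this paper a solution is always a global solution. Rounding replaces the components that are at least $1/2$ by 1, and the others by 0.

Three sufficient conditions for the success of the method are relevant here.

(a) Rietz [7] showed that a finite $p$ suffices if (1) has a unique solution and the partial derivatives of $f$ lie between two negative constants.

(b) Martínez [5, Theorem 3] assumed only that $f$ is continuous and strictly decreasing. He obtained an integer $p_0$ such that rounded solutions of (2) solve (1) for all integers $p\ge p_0$. The proof is by compactness and does not estimate $p_0$. He also proposed the functions $\max\{t/p,\ pt-p+1\}$ as an alternative to $t^p$.

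(c) For compliance with material contrast $\kappa$, Stolpe and Svanberg [9] showed that $\varphi(t)=t/(\kappa-(\kappa-1)t)$ makes the objective concave. A comparison with this function shows that (1) and (2) have the same optimal value for the power law with $p\ge\kappa$.

In the opposite direction there are small examples in which moderate exponents fail; see [8] and the two-variable example in [4, Section 2]. We know of no lower bound for a fixed boundary value problem under mesh refinement. One might expect a small exponent to suffice there. For conduction with one load, homogenization shows that even $p=1$ gives the correct optimal value in the continuum [1].

We prove that this expectation is false for the solutions themselves. The reason is that a conducting element at the hot end of a conductor carries only the heat delivered by the poor material around it. Thinning such elements costs little and frees volume for use elsewhere.

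In Section 2 this gives a lower bound of order $\kappa^{1/3}$ for every source bounded between positive constants. In Section 3 we study the uniformly heated square cooled along one side. We prove that the number of hot ends of an exact solution of (1) tends to infinity as the mesh is refined. It follows that, on fine meshes, (2) has no 0–1 solution if $\varphi'(1)<(\kappa-1)/144$. This includes $p=3$ with $\kappa=1000$. For the power law with $1+2\log_2\kappa\le p<(\kappa-1)/144$, rounding exceeds the budget by an unbounded number of elements. Section 4 discusses the scope of these results.

## 2 A general lower bound

Let $\Omega=(0,1)^2$, with coordinates $(\xi,y)$, be divided into $n=N^2$ squares of side $h=1/N$, where $N\ge2$. Fix $\kappa\ge2$.

**Assumption 1.** *The sink $\Gamma\subset\partial\Omega$ is a fixed nonempty finite union of closed segments. Only meshes for which $\Gamma$ is a union of edges are considered.*

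**Assumption 2.** *The source $q$ is measurable and $0<q_0\le q\le q_1$.*

**Assumption 3.** *The function $\varphi:[0,1]\to[0,1]$ is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(1)=1$.*

These assumptions hold throughout. Let $X_h$ be the space of continuous piecewise bilinear functions vanishing on $\Gamma$. A design $x\in[0,1]^n$ has conductivity $a_e=1+(\kappa-1)x_e$ on the element $e$, and compliance

$$f(x)=\max_{v\in X_h}\Big(2\int qv-\int a|\nabla v|^2\Big). \tag{3}$$

The maximizer $u$ is the temperature. We write $D_e=\int_e|\nabla u|^2$, so that $f(x)=\sum a_eD_e$. The optimal values of (1) and (2) are denoted by $F(V)$ and $G(V)$. Then $F$ is nonincreasing and $G\le F$. If $G(V)<F(V)$, no solution of (2) is a 0–1 design.

In a 0–1 design, an element is *strong* if $x_e=1$ and *weak* otherwise. A node is *strong* if it belongs to a strong element, and *free* if it is not on $\Gamma$.

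**Lemma 1.** *Let $x,x'$ be designs with conductivities $a,a'$, and let $D_e$ refer to $x$. Then*

$$-\sum_e(a'_e-a_e)D_e\ \le\ f(x')-f(x)\ \le\ \sum_e a_e\Big(\frac{a_e}{a'_e}-1\Big)D_e. \tag{4}$$

*Proof.* For the first inequality, take $v=u$ in the definition of $f(x')$. For the second, use

$$2\int qv=2\int a\nabla u\cdot\nabla v\le\int a'|\nabla v|^2+\int\frac{a^2}{a'}|\nabla u|^2. \qquad\square$$

**Lemma 2.** *Let $\theta<1$. There are $c>0$ and $N_0$, depending only on $q,\Gamma,\theta$, such that for $N\ge N_0$ every 0–1 design with at most $\theta n$ strong elements satisfies $\sum_{e\text{ weak}}D_e\ge c\kappa^{-2}$. In particular, $F(V-1)>F(V)$ for $N\ge N_0$ and $1\le V\le\theta n$.*

*Proof.* Let $u^0_h$ be the temperature for conductivity 1. The design with all elements strong has temperature $u_h^0/\kappa$. Applying the first inequality of (4) in both directions between this design and the given one yields

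$$\sum_{e\text{ weak}}D_e\ge\kappa^{-2}\sum_{e\text{ weak}}\int_e|\nabla u^0_h|^2 .$$

As $h\to0$, $u_h^0$ converges in $H^1$ to a solution $u^0\in H^2_{\rm loc}$ of $-\Delta u^0=q>0$. Hence $\nabla u^0\ne0$ almost everywhere, and the integrals of $|\nabla u^0|^2$ over sets of area at least $1-\theta$ have a positive infimum. This proves the bound. For the last assertion, take an optimal design of volume $V-1$, make a weak element with $D_e>0$ strong, and use (4). □

The next lemma rests on the concavity observed in [9].

**Lemma 3.**

*(a) If $\varphi(t)<t/(\kappa-(\kappa-1)t)$ on $(0,1)$ and $F(V-1)>F(V)$, then (1) and (2) have the same solutions. The condition on $\varphi$ holds for $t^p$ with $p\ge\kappa$.*

*(b) Let $\varphi(t)=t^p$ with $p\ge1+2\log_2\kappa$. If $x$ is feasible for (2) and its rounding has $W$ ones, then $f(\varphi(x))\ge F(\max\{V,W\})$.*

*Proof.* Put $\sigma_e=\kappa\varphi(x_e)/(1+(\kappa-1)\varphi(x_e))$. The conductivity of $\varphi(x)$ satisfies $1/a_e=1-(1-1/\kappa)\sigma_e$. By (4), the compliance is a minimum of linear functions of the numbers $1/a_e$, so it is concave in $\sigma$.

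For an integer $L$, the vertices of $\{\sigma\in[0,1]^n:\sum\sigma_e\le L\}$ are 0–1 vectors. Thus $\sum\sigma_e\le L$ implies $f(\varphi(x))\ge F(L)$. The inequality is strict if $\sum\sigma_e<L$ and $F(L-1)>F(L)$.

In case (a), $\sigma_e<x_e$ whenever $0<x_e<1$, which gives the first assertion. The second follows from $t^{1-\kappa}>1+(\kappa-1)(1-t)$.

In case (b), choose a set $A$ of $\max\{V,W\}$ elements containing all those with $x_e\ge1/2$. Outside $A$ we have $\sigma_e\le\kappa2^{1-p}x_e\le x_e/\kappa$. On $A$ we have $1-\sigma_e\ge(1-x_e)/\kappa$. Since $\sum_{e\in A}(1-x_e)\ge\sum_{e\notin A}x_e$, it follows that $\sum\sigma_e\le|A|$. □

We now write the heat balance at a node $z$. Let $\lambda_z$ be its hat function. For an element $e$ containing $z$, direct integration gives

$$Q_e(z):=\int_e\nabla u\cdot\nabla\lambda_z=\sum_{z'}w_{zz'}\,(u(z)-u(z')).$$

The sum runs over the other three vertices of $e$, with $w_{zz'}=1/6$ along a side and $w_{zz'}=1/3$ along the diagonal. Since $\int_e|\nabla\lambda_z|^2=2/3$, the Cauchy–Schwarz and triangle inequalities give

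$$|Q_e(z)|\le\sqrt{\tfrac23D_e},\qquad \sqrt{D_e}\le\sqrt{24}\sum_{z'}w_{zz'}|u(z)-u(z')|. \tag{5}$$

At a free node,

$$\sum_{e\ni z}a_eQ_e(z)=\int q\lambda_z>0. \tag{6}$$

So $u$ cannot attain its minimum at a free node, and therefore $u>0$ at all free nodes. If $z$ is free and strong, and the weak elements at $z$ (at most three) have $D_e\le m^2$, then

$$\kappa\sum_{e\ni z,\ e\text{ strong}}Q_e(z)\le q_1h^2+\sqrt6\,m. \tag{7}$$

**Theorem 1.** *Let $k=\lfloor(\kappa q_0^2/q_1^2)^{1/3}/17\rfloor$. Suppose that $2\le k\le V$, that $\varphi(1-1/k)\ge1/2$, and that one of the following holds:*

*(a) $4V<(N-1)^2$;*

*(b) $V\le\theta n$ with $\theta<1$, and $N\ge C_0\kappa$, for a suitable $C_0=C_0(q,\Gamma,\theta)$.*

*Then $G(V)<F(V)$. For the power law, the condition on $\varphi$ holds if $1\le p\le k/2$. If also $p\ge1+2\log_2\kappa$, every rounded solution of (2) has more than $V$ ones.*

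*Proof.* Take any feasible point of (1), and let $m^2$ be the largest $D_e$ among its weak elements. We first check that

$$q_0h^2\le4\sqrt{2/3}\,m .$$

In case (a), some interior node is not strong, and we apply (5) and (6) there. In case (b), Lemma 2 gives $m^2\ge ch^2/\kappa^2$, which suffices if $C_0$ is large. The right side of (7) is therefore at most

$$\mu=7\sqrt{2/3}\,(q_1/q_0)\,m .$$

List the strong elements as $e_1,e_2,\dots$ in decreasing order of their highest vertex temperature. Let $z$ be a hottest vertex of $e_i$. Let $Z$ consist of $z$ and all strong nodes strictly hotter than $z$. The latter lie in $e_1,\dots,e_{i-1}$, so $|Z|\le4i-3$. All nodes of $Z$ are free.

Sum (7) over $Z$. The terms joining two nodes of $Z$ cancel. Those joining a node of $Z$ to a strong node outside $Z$ are nonnegative, and they include the three terms of $Q_{e_i}(z)$. By (5),

$$D_{e_i}\le24(4i-3)^2\mu^2/\kappa^2 .$$

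Since $\sum_{i\le k}(4i-3)^2\le16k^3/3$, we obtain

$$\kappa\sum_{i\le k}D_{e_i}\le\frac{128k^3\mu^2}{\kappa}\le\frac{128\cdot98}{3\cdot17^3}\,m^2<0.86\,m^2 .$$

Give $e_1,\dots,e_k$ the density $1-1/k$, and give density 1 to a weak element with $D_e=m^2$. The volume is unchanged, and the thinned elements have conductivity at least $\kappa/2$. By (4), the objective changes by at most $(0.86-1+1/\kappa)m^2$. This is negative because $\kappa\ge17^3$. Hence $G(V)<F(V)$.

The assertions on the power law follow from $(1-1/k)^p\ge1-p/k$ and Lemma 3(b). □

For example, let $q$ be constant and $\kappa=10^9$, so that $k=58$. If $58\le V<(N-1)^2/4$, then (2) has no 0–1 solution for any $p\le39$, wherever the sink is placed.

## 3 A problem that needs an exponent proportional to the contrast

In this section $q=1$, $\Gamma$ is the side $y=0$, and $V=\lfloor\theta n\rfloor$. The numbers $\theta\in(0,1)$ and $\kappa$ are fixed, and $N\to\infty$. Constants $c,C>0$, and those implied by $O(\cdot)$, are independent of $N$. We identify a design with its conductivity $a$ and denote its temperature by $u_a$.

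We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $I_h$ for nodal interpolation. For a linear functional $R$ on $X_h$, let $\|R\|_*=\sup R(v)/\|\nabla v\|$. We also set

$$\varepsilon=h\log N .$$

Three standard finite element estimates will be used [3, Chapter 4]. The first is the interpolation estimate

$$\|\omega-I_h\omega\|+h\|\nabla(\omega-I_h\omega)\|\le Ch^2\|\omega\|_{H^2}.$$

The second is the inverse inequality $\|\nabla v\|_{L^2(e)}+\max_e|v|\le Ch^{-1}\|v\|_{L^2(e)}$ for $v\in X_h$. The third is the discrete Sobolev inequality: for $v\in X_h$ and a mesh rectangle $B$ of bounded aspect ratio,

$$\max_Bv-\min_Bv\le C\sqrt{\log N}\,\|\nabla v\|_{L^2(B)}. \tag{8}$$

### 3.1 Distance from the relaxed solution

By continuity, there is $s\in(0,1)$ such that

$$a^*(y)=\min\{\kappa,\max\{1,(1-y)/s\}\}$$

has mean $1+(\kappa-1)\theta$. Put $y_1=\max\{0,1-\kappa s\}$ and $y_2=1-s$. Define $U$ by $U(0)=0$ and $U'=(1-y)/a^*$. There are three zones:

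- below $y_1$, we have $a^*=\kappa$ and $U'\ge s$;
- on $(y_1,y_2)$, we have $1<a^*<\kappa$ and $U'=s$;
- above $y_2$, we have $a^*=1$ and $U'=1-y\le s$.

This is the classical laminate solution of the relaxed problem [1], although we shall not use that fact.

On each row of elements, let $\bar a$ and $\gamma$ be the values of $a^*$ and $U'$ at the middle of the row. Let $\bar u=\int_0^y\gamma\in X_h$. For $v\in X_h$, the derivative $\partial_yv$ is independent of $y$ within a row. Thus

$$\int\bar a\gamma\,\partial_yv=\int(1-y)\partial_yv=\int v .$$

It follows that $r_a=u_a-\bar u$ satisfies

$$\int a\nabla r_a\cdot\nabla v=R_a(v):=\int(\bar a-a)\gamma\,\partial_yv\qquad\forall\,v\in X_h. \tag{9}$$

Put

$$M(a)=\int a|\nabla r_a|^2=\sup_v\frac{R_a(v)^2}{\int a|\nabla v|^2},$$

so that $M(a)\le\|R_a\|_*^2\le\kappa M(a)$. Define the *excess*

$$E(a)=\int(a-\bar a)(s^2-\gamma^2)+M(a). \tag{10}$$

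The integrand is nonnegative in each of the three zones. Expanding (3) about its maximizer gives $f(a)=2\int\bar u-\int a\gamma^2+M(a)$. Therefore

$$E(a)=f(a)+s^2\int a+(\text{a number independent of }a). \tag{11}$$

A sequence of 0–1 designs, indexed by $N$, is called *good* if $E(a)=O(\varepsilon)$. Good sequences have four properties.

(P1) $\|\nabla r_a\|^2=O(\varepsilon)$. By (8), $u_a\to U$ uniformly.

(P2) For each fixed $t>0$, the strong area above $y_2+t$ is $O(\varepsilon)$. This follows from the first term of (10).

(P3) $a\to a^*$ weakly-$*$ in $L^\infty$. Indeed, for smooth $g$, take $v=I_h\int_0^yg$ in $R_a(v)\to0$. This gives $\int(a^*-a)U'g\to0$, and the functions $U'g$ are dense in $L^1$.

(P4) Changing $O(N\log N)$ elements leaves the sequence good. The first term of (10) changes by $O(\varepsilon)$, and $\|R_a\|_*$ changes by $O(\sqrt\varepsilon)$.

The competitor in the next proof consists of parallel needles, a type of design advocated in [10].

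**Lemma 4.** *Every sequence of solutions of (1) is good.*

*Proof.* Let $H(\tau)=\max\{0,y_2-(\kappa-1)s\tau\}$ for $\tau\in[0,1]$. Then

$$a^*(y)=1+(\kappa-1)\,|\{\tau:y<H(\tau)\}| .$$

Divide the columns into consecutive blocks, each with between $\sqrt N$ and $3\sqrt N$ columns. Consider a block with $P$ columns and horizontal projection $I$. To its $j$-th column associate the cell $K=I\times[(j-1)/P,j/P]$, which has area $h$. Let $H_K$ be $H((j-\frac12)/P)$ rounded down to a multiple of $h$. Make the column strong below $H_K$ and weak above it. For the resulting design $a$ and any $v\in X_h$,

$$\int(a-a^*)\partial_yv=(\kappa-1)\sum_K\Big(\int_{\text{column}}v(\xi,H_K)\,d\xi-\int_Kv(\xi,H(\tau))\,d\xi\,d\tau\Big).$$

If $H$ vanishes throughout $K$, the corresponding term is zero. In every other term, both integrals are $h$ times averages of values of $v$ on a mesh rectangle $B_K$ with sides of order $\sqrt h$. These rectangles have bounded overlap, because $H$ has a fixed nonzero slope where it is positive. There are $N$ cells. By (8) and Cauchy–Schwarz, the absolute value of the sum is at most

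$$Ch\sqrt{N\log N}\,\|\nabla v\|=C\sqrt\varepsilon\,\|\nabla v\| .$$

We have $\bar a-a^*=O(h)$ everywhere, and $\gamma-s=O(h)$ wherever $a\ne a^*$. Hence $\|R_a\|_*=O(\sqrt\varepsilon)$ and the first term of (10) is $O(h)$. So $a$ is good.

The midpoint rule integrates $H$ exactly on all but at most one cell per block, and on that cell its error is $O(h^{3/2})$. Rounding the heights contributes $O(h)$ in total. Thus $\int(a-a^*)=O(h)$, and $a$ has $V+O(N)$ strong elements. By (P4) we can correct the volume to $V$ and keep a good sequence. By (11), a solution of (1) has no larger excess. □

The bound $O(\varepsilon)$ still allows conductors of macroscopic length above $y_2$, since they occupy an area of order $h$. Such conductors could join all the needles to a single hot end. To exclude them, we compare the effects of adding and removing material with accuracy $o(h)$.

### 3.2 Adding material

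**Lemma 5.** *Let $b$ be a good sequence, and let $j=O(N\log N)$ be nonnegative integers. For large $N$ there are 0–1 designs $b'$, with exactly $j$ more strong elements than $b$, such that $E(b')\le E(b)+o(h)$.*

*Proof.* Fix a closed horizontal strip $\Sigma$ of positive height inside $\{y_1<y<y_2\}$. Call an interior node $z\in\Sigma$ a *defect* if the sum of $b$ over the two elements above $z$ differs from its sum over the two below.

Near $\Sigma$ we have $\gamma=s$, and $\bar a$ changes by $O(h)$ between rows. Also $\int_e\partial_y\lambda_z$ equals $h/2$ below $z$ and $-h/2$ above it. So $|R_b(\lambda_z)|\ge ch$ at a defect. By (9), the integral of $|\nabla r_b|^2$ over the four elements at $z$ is then at least $ch^2$. By (P1), there are $O(N\log N)$ defects.

Tile $\Sigma$, up to an area $o(1)$, with rectangles of $W=\lceil N^{1/4}\rceil$ columns and $L=\lceil N^{4/5}\rceil$ rows. Their number is of order $N^{19/20}$. By (P3), a fixed positive fraction of them contain at least $cWL>j$ weak elements. One of these contains $O(N^{1/20}\log N)$ defects, hence at most $W$. Delete rows from its top until the number of weak elements lies in $(j-W,j]$, and call the remaining rectangle $B$.

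Let $b''$ equal $\kappa$ on $B$ and $b$ elsewhere. Then $R_{b''}=R_b-sT$, where

$$T(v)=\int_B(\kappa-b)\partial_yv=h\sum_\ell\beta_\ell\,\delta_\ell v .$$

Here $\ell$ runs over the vertical edges in $B$, and $\delta_\ell v$ is the increment of $v$ along $\ell$. The coefficient $\beta_\ell\in[0,\kappa]$ is half the sum of $\kappa-b$ over the elements of $B$ adjacent to $\ell$.

The two lateral sides of $B$ contribute at most $Ch\sqrt L\,\|\nabla v\|$, by Cauchy–Schwarz. On the other vertical lines, $\beta_\ell$ changes only at defects. These sums therefore telescope into $O(W)$ differences of values of $v$. Using (8) on $\Omega$, we get

$$\|T\|_*\le Ch\big(\sqrt L+W\sqrt{\log N}\big)\le Ch^{3/5}.$$

Since $b''\ge b\ge1$, the supremum formula for $M$ gives $\sqrt{M(b'')}\le\sqrt{M(b)}+Ch^{3/5}$. Hence

$$M(b'')\le M(b)+C\sqrt\varepsilon\,h^{3/5}+Ch^{6/5}=M(b)+o(h).$$

The first term of (10) is unchanged, because $\gamma=s$ on $B$. Finally, make fewer than $W$ further elements strong, to reach the total $j$. This does not increase $f$, so by (11) it increases $E$ by at most $CWh^2=o(h)$. □

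### 3.3 Removing material

**Lemma 6.** *Let $a$ be a sequence of solutions of (1), and fix $0<t<s/4$. The strong area above $y_2+3t$ is $o(h)$.*

*Proof.* Put $d=\varepsilon^{1/6}$. By (P2) and averaging over disjoint layers, there is a mesh line $y=Y\in[y_2+2t,y_2+3t]$ such that the strong area in the layer $Y-2d<y<Y$ is $O(d\varepsilon)$.

Let $A$ be the union of the strong elements above $Y$, and let $b$ be obtained by making them weak. Then $|A|=O(\varepsilon)$, so $b$ is good. Write $r=r_b$. The main point is to prove

$$\int_A|\nabla r|^2=o(h). \tag{12}$$

We use a duality argument followed by a local energy estimate, in the manner of Nitsche and Schatz [6].

If $v\in X_h$ vanishes below $y_2+t/4$, then (9) reads

$$\int\nabla r\cdot\nabla v=-\int(b-1)\nabla u_b\cdot\nabla v. \tag{13}$$

Moreover, for any set $S$ of area $O(\varepsilon)$, the embedding $H^2\subset W^{1,4}$ and the interpolation estimate give

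$$\|\nabla I_h\omega\|_{L^2(S)}\le C\varepsilon^{1/4}\|\omega\|_{H^2}. \tag{14}$$

*Step 1: approximation by an $H^2$ function.* For $g\in L^2$, let $\mathcal Lg$ solve $-\Delta\mathcal Lg=g$ in $\Omega$, with zero value on $\Gamma$ and zero normal derivative on the other sides. Separation of variables gives $\|\mathcal Lg\|_{H^2}\le C\|g\|$.

Fix a smooth function $\chi(y)$ equal to 0 below $y_2+t/2$ and to 1 above $y_2+t$. Define

$$\zeta=\mathcal L(-2\chi'\partial_yr-\chi''r),\qquad\eta=\chi r-\zeta,\qquad\omega=\chi\,\mathcal L\eta .$$

Then $\|\zeta\|_{H^2}\le C\sqrt\varepsilon$ and $\|\omega\|_{H^2}\le C\|\eta\|$. An integration by parts in $y$, followed by (13), gives

$$\|\eta\|^2=\int\nabla\eta\cdot\nabla\mathcal L\eta=\int\nabla r\cdot\nabla\omega=\int\nabla r\cdot\nabla(\omega-I_h\omega)-\int(b-1)\nabla u_b\cdot\nabla I_h\omega .$$

The last integrand is supported in the strong set $S$ of $b$ above $y_2+t/4$. By (P1) and (P2), $|S|=O(\varepsilon)$ and $\|\nabla u_b\|_{L^2(S)}\le C\sqrt\varepsilon$. So (14) yields $\|\eta\|\le C\varepsilon^{3/4}$.

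Consequently, $\rho=r-I_h\zeta\in X_h$ satisfies

$$\|\nabla\rho\|\le C\sqrt\varepsilon,\qquad\|\rho\|_{L^2(y>y_2+t)}\le C\varepsilon^{3/4}.$$

*Step 2: the local energy estimate.* Let $\chi_1(y)$ be 0 below $Y-d$, 1 above $Y$, and affine in between. Put $v=I_h(\chi_1\rho)$. It vanishes below $Y-2d$, which exceeds $y_2+t$ for large $N$.

On an element $e$, the function $\chi_1$ differs from a constant $\chi_e$ by at most $h/d$. We have

$$\nabla v-\chi_1\nabla\rho=\nabla I_h\big((\chi_1-\chi_e)\rho\big)-(\chi_1-\chi_e)\nabla\rho .$$

By the inverse inequality, both terms have $L^2(e)$ norm at most $Cd^{-1}\|\rho\|_{L^2(e)}$. Summing over the elements on which $\chi_1$ is not identically zero gives

$$\|\nabla v-\chi_1\nabla\rho\|\le C\varepsilon^{7/12},\qquad\|\nabla v\|\le C\sqrt\varepsilon .$$

The source defining $\zeta$ vanishes on the support of $v$, so $\int\nabla\zeta\cdot\nabla v=0$. Together with (13), this gives

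$$\int b\nabla\rho\cdot\nabla v=-\int(b-1)\nabla(\bar u+I_h\zeta)\cdot\nabla v+\int\nabla(\zeta-I_h\zeta)\cdot\nabla v .$$

The first integrand on the right is supported in the strong part of the chosen layer. By (14), the right side is at most $C(\sqrt{d\varepsilon}+\varepsilon^{3/4})\sqrt\varepsilon\le C\varepsilon^{13/12}$. Hence

$$\int_A|\nabla\rho|^2\le\int b\chi_1|\nabla\rho|^2\le C\varepsilon^{13/12}+\kappa\|\nabla\rho\|\,\|\nabla v-\chi_1\nabla\rho\|\le C\varepsilon^{13/12}.$$

Also $\int_A|\nabla I_h\zeta|^2\le C\varepsilon^{3/2}$, by (14). Since $\varepsilon^{13/12}=o(h)$, this proves (12).

*Step 3: comparison.* On $A$ we have $0\le\gamma\le s-2t$. By the first inequality of (4), Young's inequality and (12),

$$f(b)-f(a)\le(\kappa-1)\int_A|\nabla u_b|^2\le(\kappa-1)(s-t)^2|A|+o(h).$$

By (11), $E(b)\le E(a)-c|A|+o(h)$. Lemma 5, with $j=|A|/h^2$, now gives a feasible point $b'$ of (1) such that

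$$E(a)\le E(b')\le E(a)-c|A|+o(h).$$

Thus $|A|=o(h)$. □

### 3.4 Counting the hot ends

Let $\delta>0$. A free strong node $z$ is called a *$\delta$-end* if $u(z')\le u(z)+\delta h$ for every vertex $z'$ of every strong element containing $z$.

**Lemma 7.** *For every $\delta>0$ and every sequence of solutions of (1), the number of $\delta$-ends tends to infinity.*

*Proof.* Fix a positive integer $L$. Choose $0<t<\min\{s/4,\ y_2-y_1\}$ with $5t/\delta<1/(8L)$. By (P3), for large $N$ each of the $L$ rectangles

$$\Big|\xi-\frac{i-1/2}{L}\Big|<\frac1{8L},\quad y_2-t<y<y_2\qquad(i=1,\dots,L)$$

contains a strong node. Start a path at each of these nodes. Whenever the current node is not a $\delta$-end, move within a strong element to a node that is hotter by more than $\delta h$. Every such path stops at a $\delta$-end.

A path reaching the height $y_2+4t$ would use a strong element in every row between $y_2+3t$ and $y_2+4t$. These elements have area at least $(t-2h)h$, which Lemma 6 excludes for large $N$. By (P1), the total rise in temperature along a path is therefore at most

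$$U(y_2+4t)-U(y_2-t)+o(1)\le5st+o(1)\le5t .$$

So each path has at most $5t/(\delta h)$ steps and moves horizontally by less than $1/(8L)$. The $L$ endpoints are distinct. □

### 3.5 The linear bound

**Theorem 2.** *Let $q=1$, let $\Gamma$ be the side $y=0$, and let $V=\lfloor\theta N^2\rfloor$, with $\theta\in(0,1)$ and $\kappa$ fixed. Suppose that, for some integer $k\ge2$,*

$$144\,k\Big(\frac1{\varphi(1-1/k)}-1\Big)<\kappa-1. \tag{15}$$

*Then $N^2(F(V)-G(V))\to\infty$. In particular, (2) has no 0–1 solution on any sufficiently fine mesh. Condition (15) holds for some $k$ whenever $\varphi$ has a left derivative at 1 smaller than $(\kappa-1)/144$.*

*Proof.* Put $\alpha=\varphi(1-1/k)$. Choose $\Lambda>12$ such that

$$\nu:=\kappa-1-\Lambda^2k(1/\alpha-1)>0 .$$

Fix a positive integer $J$ and take a solution of (1). Select the $J$ weak elements with the largest $D_e$, and let $m^2$ be the smallest of these $J$ values.

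The strip $y_2+s/4<y<y_2+s/2$ contains a number of elements of order $N^2$, and $\gamma\ge s/2$ on them. By (P1) and (P2), all but $O(N\log N)$ of them are weak and have $D_e\ge(sh/4)^2$. So $m\ge sh/4$ for large $N$.

Let $z$ be a $\delta$-end that belongs to no selected element. Then (7) holds at $z$. Each difference $u(z)-u(z')$ on its left side is at least $-\delta h$, and the weights add up to at most $8/3$. By (5), every strong element $e$ containing $z$ satisfies

$$\sqrt{D_e}\le\sqrt{24}\Big(\frac{h^2+\sqrt6\,m}{\kappa}+\frac{16}3\delta h\Big).$$

Since $\sqrt{24}\sqrt6=12$ and $m\ge sh/4$, we can fix $\delta$ so that this is at most $\Lambda m/\kappa$ for large $N$.

At most $4J$ nodes have been excluded, and each element has four vertices. By Lemma 7, for large $N$ there are $kJ$ distinct strong elements with $D_e\le\Lambda^2m^2/\kappa^2$. Give them density $1-1/k$, and give density 1 to the $J$ selected weak elements. This point is feasible for (2), and the thinned elements have conductivity at least $\alpha\kappa$. By (4),

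$$F(V)-G(V)\ge J\Big(1-\frac1\kappa\Big)m^2-kJ\Big(\frac1\alpha-1\Big)\frac{\Lambda^2m^2}{\kappa}=\frac{J\nu m^2}{\kappa}\ge\frac{J\nu s^2}{16\kappa}h^2 .$$

Since $J$ is arbitrary, the limit follows. Finally, if the left derivative $\varphi'(1)$ exists, then $k(1/\varphi(1-1/k)-1)$ tends to it as $k\to\infty$. □

We return to rounding. For $\varphi(t)=t^p$, choose any solution of (2) for each $p$. Let $p_0(N)$ be the least positive integer such that the rounded solutions solve (1) for all integers $p\ge p_0(N)$.

**Theorem 3.** *Consider the problem of Theorem 2 with $\varphi(t)=t^p$.*

*(a) Fix $p$ with $1+2\log_2\kappa\le p<(\kappa-1)/144$. If $W_N$ is the number of ones in a rounded solution of (2), then $W_N-V\to+\infty$.*

*(b) If $\kappa\ge4000$, then for all sufficiently large $N$,*

$$\frac{\kappa-1}{144}\le p_0(N)\le\lceil\kappa\rceil .$$

*Proof.* Let $j=\max\{W_N-V,0\}$. By Lemma 3(b), $G(V)\ge F(V+j)$.

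An optimal 0–1 design with $V+j$ strong elements satisfies

$$\kappa\sum_{e\text{ strong}}D_e\le F(0)\le\int_0^1(1-y)^2\,dy=\frac13 .$$

Make weak the $j$ strong elements with the smallest $D_e$. By (4), $F(V)\le F(V+j)+\kappa j/(3V)$. Therefore $N^2(F(V)-G(V))\le Cj$, and Theorem 2 proves (a).

If $\kappa\ge4000$, the largest integer smaller than $(\kappa-1)/144$ is at least $1+2\log_2\kappa$. By (a), rounding is infeasible at this exponent for large $N$. This gives the lower bound in (b). The upper bound follows from Lemmas 2 and 3(a). □

## 4 Final remarks

The results limit the possible improvements of [5] in the following ways.

(a) For the problem of Section 3, no exponent independent of the contrast works on all fine meshes. The sufficient condition $p\ge\kappa$ has the correct order, and rounding does not change that order.

(b) Changing $\varphi$ does not remove the need for a steep interpolation if 0–1 solutions of (2) are wanted. The piecewise linear function proposed in [5] has slope $p$ at 1, and it satisfies the hypothesis of Lemma 3(a) when $p\ge\kappa$. On fine meshes for the problem of Section 3, its threshold for 0–1 solutions also lies between $(\kappa-1)/144$ and $\kappa$.

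(c) Compliance is nonincreasing, whereas [5] assumes strict decrease. This does not affect the lower bounds. Subtracting $\beta\sum x_e$ from $f$, with $\beta>0$, gives strict decrease and leaves the solutions of (1) unchanged. If $\beta V<F(V)-G(V)$, the optimal values remain different. For the power law with $p\ge1+2\log_2\kappa$, rounding then still exceeds the budget, by Lemma 3(b).

(d) The obstruction concerns exact solutions, and the error in the optimal value is small. If $\varphi(t)\le t$, then $E\ge0$, (11) and Lemma 4 give $F(V)-G(V)=O(h\log N)$ for the problem of Section 3.

We have not optimized the constants, and we do not estimate how fine the mesh must be in Theorems 2 and 3. We do not know whether the power $1/3$ in Theorem 1 can be raised to 1, on fine meshes, for every source and sink. The proofs use the positivity of the weights $w_{zz'}$ and the freedom to change single elements, so they do not cover elasticity or filtered densities.
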